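# A SHORT CONVERGENCE PROOF FOR A GENERAL ITERATIVE ALGORITHM WITH A RELAXED COCOERCIVE MAPPING IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of J.S. Park's strong convergence theorem for an equilibrium problem, an infinite family of nonexpansive mappings and a Lipschitzian relaxed cocoercive variational inequality having a common solution. For step sizes bounded away from zero, up to and including Park's upper bound, each iteration reduces the distance to the solution by a fixed factor, apart from a vanishing perturbation. The printed theorem also admits step sizes that approach zero, and in that generality it is false. For nonnegative viscosity weights we determine exactly which parameter sequences make it true.

**Keywords:** equilibrium problem; nonexpansive mapping; relaxed cocoercive mapping; viscosity approximation method

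**2000 AMS Subject Classification:** 47H09, 47H10, 90C33

## 1. Introduction-Preliminaries

Convergence proofs for viscosity algorithms usually pass through boundedness, asymptotic regularity and an analysis of weak cluster points. In this paper we show that the main theorem of Park [10] needs none of these stages.

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\mathrm{Fix}(T)$ is the fixed point set of a mapping $T$. The metric projection $P_C$ satisfies

$$\langle x-P_Cx,\,P_Cx-y\rangle\ge0,\qquad x\in H,\ y\in C. \tag{1.1}$$

For $B:C\to H$ and $F:C\times C\to\mathbb R$, the solution sets of the variational inequality and of the equilibrium problem are

$$VI(C,B)=\{p\in C:\langle Bp,y-p\rangle\ge0\ \ \forall y\in C\},\qquad EP(F)=\{p\in C:F(p,y)\ge0\ \ \forall y\in C\}.$$

A mapping is *nonexpansive* if it is $1$-Lipschitzian. A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$. Given $u,v>0$, we call $B$ *relaxed $(u,v)$-cocoercive* if

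$$\langle Bx-By,x-y\rangle\ge-u\|Bx-By\|^2+v\|x-y\|^2,\qquad x,y\in C.$$

If such a $B$ is also $\mu$-Lipschitzian, with $\mu>0$, then

$$\langle Bx-By,x-y\rangle\ge m\|x-y\|^2,\qquad\text{where } m:=v-u\mu^2. \tag{1.2}$$

The customary conditions on $F$ are the following, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The viscosity method goes back to Moudafi [9]. Marino and Xu [8] combined it with a strongly positive operator, and Takahashi and Takahashi [14] applied it to equilibrium problems. An infinite family $T_1,T_2,\dots$ is commonly handled, as in Shimoji and Takahashi [12], through the mappings

$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}, \tag{1.3}$$

where $0<\gamma_k<1$. These are defined whenever the $T_k$ map $C$ into itself. Our proofs also allow $T_k:C\to H$, provided that the compositions occurring in the algorithm are defined.

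Park [10] studied the following scheme, with $x_1\in H$, $z_n\in C$ and $r_n>0$:

$$\begin{cases}F(z_n,\eta)+\frac1{r_n}\langle\eta-z_n,z_n-x_n\rangle\ge0,\quad\forall\eta\in C,\\ y_n=\beta_n\gamma f(z_n)+(I-\beta_nA)W_nP_C(I-s_nB)z_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n.\end{cases} \tag{1.4}$$

Under (A1)–(A4), the first line has exactly one solution $z_n$; see [3,5]. This fact only shows that the scheme can be run. Our proofs apply to any sequences satisfying (1.4). Park's hypotheses on the data are:

**(H)** $F$ satisfies (A1)–(A4); the $T_i$ are nonexpansive; $B$ is $\mu$-Lipschitzian and relaxed $(u,v)$-cocoercive; $A$ is strongly positive with coefficient $\bar\gamma$; $f:H\to H$ is $\alpha$-Lipschitzian with $0<\alpha<1$; $0<\gamma<\bar\gamma/\alpha$; and
$$\Omega:=\bigcap_{i\ge1}\mathrm{Fix}(T_i)\cap EP(F)\cap VI(C,B)\ne\emptyset.$$

Theorem 2.1 of [10] asserts that $x_n$ converges strongly to the point $q=P_\Omega(\gamma f+I-A)(q)$ if (H) holds, $\sup_k\gamma_k<1$, and

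- (i) $\beta_n\to0$ and $\sum\beta_n=\infty$;
- (ii) $r_{n+1}-r_n\to0$ and $s_{n+1}-s_n\to0$;
- (iii) $\liminf r_n>0$ and $0<c<\alpha_n<d<1$;
- (iv) $s_n\in[a,b]$, where $0\le a\le b\le2m/\mu^2$.

One correction is unavoidable. The proof in [10] divides by $s_n$, and the assertion can fail when $a=0$; see Example 2.3. Theorem 2.1 below proves it for all $0<a\le b\le2m/\mu^2$, under fewer hypotheses. Theorem 2.4 is a supplement that settles the case $a=0$ for $\beta_n\ge0$.

The closest earlier works are [11] and [1]. Saeidi [11] observed that $VI(C,B)$ is a singleton when $m>0$, because $P_C(I-sB)$ is a contraction for $0<s<2m/\mu^2$. Agarwal, Soori and O'Regan [1] used the inequality $\|Bx-By\|\ge m\|x-y\|$ to shorten the proofs of several related theorems. They follow the original argument until $\|Bz_n-Bq\|\to0$ is reached, and discard the rest. We use both the uniqueness of the solution and this inequality.

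Applied to [10], the shortcut of [1] still requires the boundedness argument, the comparison of consecutive resolvents, the estimate of $W_{n+1}-W_n$ and Suzuki's lemma. Moreover, neither earlier argument covers the step size $s=2m/\mu^2$ allowed by (iv). There $P_C(I-sB)$ can be an isometry, and the coefficient $s(2m/\mu^2-s)$ by which [10, (2.13)] controls $\|Bz_n-Bq\|^2$ is zero.

We estimate a single iteration and treat the viscosity term as an error. Adding up the squared displacements along a composition is a standard device in the study of linear convergence; see [2,4]. Here the displacements form four sides of a pentagon, whose fifth side controls the distance to $q$. Besides (1.1) and (1.2), we need only two facts, both obtained by expanding a square:

$$\langle x-y,y-q\rangle\ge0\ \Longrightarrow\ \|y-q\|^2\le\|x-q\|^2-\|x-y\|^2, \tag{1.5}$$

$$\|tx+(1-t)y-q\|^2=t\|x-q\|^2+(1-t)\|y-q\|^2-t(1-t)\|x-y\|^2. \tag{1.6}$$

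## 2. Main results

**Theorem 2.1.** *Let $F$ satisfy (A2), let the $T_i$ be nonexpansive, let $B$ be $\mu$-Lipschitzian and relaxed $(u,v)$-cocoercive, and suppose that $\Omega\ne\emptyset$. Let $A$ be a bounded linear operator on $H$, let $f:H\to H$ be $\alpha$-Lipschitzian, and let $\gamma>0$. Suppose that (1.4) holds with $r_n>0$ and*

$$\beta_n\to0,\qquad 0<c\le\alpha_n\le d<1,\qquad 0<a\le s_n\le\frac{2(v-u\mu^2)}{\mu^2}.$$

*Then $\Omega$ consists of one point $q$, and $x_n\to q$ strongly. In particular, $q=P_\Omega(\gamma f+I-A)(q)$ and $\langle\gamma f(q)-Aq,p-q\rangle\le0$ for all $p\in\Omega$.*

**Proof.** The bounds on $s_n$ force $m>0$. Any $p,q\in VI(C,B)$ satisfy $\langle Bp-Bq,p-q\rangle\le0$, so $p=q$ by (1.2). Thus $\Omega=\{q\}$, and the last sentence of the theorem is immediate.

Fix $n$, write $x=x_n$, $z=z_n$, $s=s_n$, and put

$$g=z-s(Bz-Bq),\qquad \rho=P_C(z-sBz),\qquad w=W_n\rho,\qquad h=\alpha_nx+(1-\alpha_n)w.$$

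First, the distance to $q$ does not increase along $x,z,g,\rho,w$. More precisely,

$$\|z-q\|^2\le\|x-q\|^2-\|x-z\|^2, \tag{2.1}$$
$$\|g-q\|^2\le(1-2sm+s^2\mu^2)\|z-q\|^2\le\|z-q\|^2, \tag{2.2}$$
$$\|\rho-q\|^2\le\|g-q\|^2-\|g-\rho\|^2, \tag{2.3}$$
$$\|w-q\|^2\le\|\rho-q\|^2-(1-\gamma_1)\|\rho-w\|^2. \tag{2.4}$$

Inequality (2.2) follows by expanding the square and using (1.2) and the Lipschitz bound. Inequalities (2.1) and (2.3) are instances of (1.5). Indeed, (1.4) with $\eta=q$, (A2) and (1.1) give

$$\langle x-z,z-q\rangle\ge-r_nF(z,q)\ge r_nF(q,z)\ge0,$$
$$\langle g-\rho,\rho-q\rangle=\langle z-sBz-\rho,\rho-q\rangle+s\langle Bq,\rho-q\rangle\ge0.$$

For (2.4), downward induction in (1.3) gives $\|U_{n,k}\rho-q\|\le\|\rho-q\|$ for each $k$. Hence $w=\gamma_1\xi+(1-\gamma_1)\rho$, where $\xi=T_1U_{n,2}\rho$ satisfies $\|\xi-q\|\le\|\rho-q\|$. Now apply (1.6), noting that $\gamma_1\|\xi-\rho\|^2\ge\|w-\rho\|^2$.

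Next, we show that $h$ is closer to $q$ than $x$ is, by a fixed factor. Put $\delta=c(1-d)(1-\gamma_1)\in(0,1)$ and

$$D=\big(\|g-\rho\|^2+\|\rho-w\|^2+\|w-x\|^2+\|x-z\|^2\big)^{1/2}.$$

By (1.6) and the sum of (2.1)–(2.4),

$$\begin{aligned}\|h-q\|^2&=\alpha_n\|x-q\|^2+(1-\alpha_n)\|w-q\|^2-\alpha_n(1-\alpha_n)\|w-x\|^2\\&\le\|x-q\|^2-\delta D^2.\end{aligned}$$

The path $g,\rho,w,x,z$ has length at most $2D$, by the Cauchy–Schwarz inequality. Together with (1.2), this gives

$$am\|z-q\|\le s\|Bz-Bq\|=\|g-z\|\le2D.$$

Therefore $\|x-q\|\le\|x-z\|+\|z-q\|\le\big(1+\frac2{am}\big)D$, and so

$$\|h-q\|\le\kappa\|x-q\|,\qquad \kappa:=\Big(1-\delta\Big(\frac{am}{am+2}\Big)^2\Big)^{1/2}<1. \tag{2.5}$$

Finally, put $e_n=\|x_n-q\|$ and $K=\|\gamma f(q)-Aq\|+\gamma\alpha+\|A\|$. Both $z$ and $w$ lie within $e_n$ of $q$, so

$$\|x_{n+1}-h\|=(1-\alpha_n)|\beta_n|\,\|\gamma f(z)-Aw\|\le K|\beta_n|(1+e_n). \tag{2.6}$$

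Let $0<\varepsilon<1-\kappa$. By (2.5) and (2.6), we have $e_{n+1}\le(\kappa+\varepsilon)e_n+\varepsilon$ for all large $n$. Iterating gives $\limsup e_n\le\varepsilon/(1-\kappa-\varepsilon)$. Letting $\varepsilon\downarrow0$, we obtain $x_n\to q$. $\square$

**Remark 2.2.** If $\sup s_n<2m/\mu^2$, a bound of the form (2.5) follows already from the factor in (2.2), which is Saeidi's estimate [11]. The quantity $D$ serves to include the endpoint. For example, let $B$ be the rotation of $C=H=\mathbb R^2$ through $\pi/3$, with $\mu=v=1$ and $u=1/2$. Then $s=1$ is admissible, and $P_C(I-sB)$ is the rotation through $-\pi/3$.

The rest of the paper concerns only the case $a=0$ of the printed statement.

**Example 2.3.** Suppose that $0\le m\le\mu$. Take $H=C=\mathbb R$, $F=0$, $T_i=A=I$, $B=\mu I$, $f\equiv1$, $\alpha=1/2$ and $\gamma=\bar\gamma=1$. Then (H) holds, $\Omega=\{0\}$, and (1.4) becomes

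$$x_{n+1}-x_n=(1-\alpha_n)\big[\beta_n(1-x_n)-\mu s_n(1-\beta_n)x_n\big]. \tag{2.7}$$

Choose $u=\mu=1$, $v=2$, $r_n=1$, $\alpha_n=\gamma_n=1/2$, $\beta_n=1/(n+1)$ and $s_n=1/n$. Conditions (i)–(iv) hold with $a=0$ and $b=1$. Yet $x_1=1/2$ gives $x_n=1/2$ for all $n$, so $x_n\not\to0$.

Sulaver [13] uses similar scalar examples to show that certain ratio conditions on vanishing parameters are sharp for other viscosity schemes. For (1.4), the exact condition involves sums over blocks of indices, in the spirit of the Kushner–Clark condition [7]; for the underlying contraction argument with strongly monotone operators, see also [6]. The restriction $m\le\mu$ below is automatic, by (1.2), as soon as $C$ has two points.

**Theorem 2.4.** *Fix $u,v,\mu>0$ with $0\le m\le\mu$, and fix parameter sequences with $0<\gamma_n<1$, $r_n>0$ and*

$$\beta_n\ge0,\quad\beta_n\to0,\quad\sum\beta_n=\infty,\qquad0<c\le\alpha_n\le d<1,\qquad0\le s_n\le2m/\mu^2.$$

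*Then the following are equivalent.*

(a) *For all data satisfying (H) with these constants $u,v,\mu$, every sequence $\{x_n\}$ generated by (1.4) converges strongly to a point $q$ with $q=P_\Omega(\gamma f+I-A)(q)$.*

(b) *For each $\varepsilon>0$ there is $N$ such that*
$$\sum_{j=k}^n\beta_j\le\varepsilon\Big(1+\sum_{j=k}^ns_j\Big)\qquad\text{whenever } n\ge k\ge N.$$

**Proof.** Assume (a). Then the sequence in (2.7) tends to $0$. Given $0<\tau\le1/2$, choose $N$ such that $|x_j|\le\tau$ and $\beta_j\le1$ for $j\ge N$. For these $j$, (2.7) gives $x_{j+1}-x_j\ge\frac{1-d}2\beta_j-\mu\tau s_j$. Summing, we get

$$\frac{1-d}2\sum_{j=k}^n\beta_j\le2\tau+\mu\tau\sum_{j=k}^ns_j,\qquad n\ge k\ge N.$$

Since $\tau$ is arbitrary, (b) follows.

Conversely, assume (b). Then $\sum s_n=\infty$, so $m>0$ and $\Omega=\{q\}$. We keep the notation of the previous proof, in which (2.1)–(2.4) and (2.6) did not use a positive lower bound on $s_n$.

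If $s_n\ge m/\mu^2$, then (2.5) holds with the constant $\kappa$ corresponding to $a=m/\mu^2$. If $s_n\le m/\mu^2$, then (2.1)–(2.4) give $\|w-q\|\le(1-ms_n/2)e_n$, and hence $\|h-q\|\le(1-(1-d)ms_n/2)e_n$. In both cases (2.6) yields

$$e_{n+1}\le(1-\theta s_n)e_n+K\beta_n(1+e_n),\qquad\theta:=\min\Big\{\frac{(1-\kappa)\mu^2}{2m},\frac{(1-d)m}2\Big\}>0. \tag{2.8}$$

Fix $\tau>0$ and put $L=K(1+1/\tau)$. Take $N$ from (b) for $\varepsilon=\min\{1,\theta/2\}/L$, and enlarge it so that $L\beta_j\le1$ for $j\ge N$. For such $j$, (2.8) shows that

$$e_j<\tau\ \Longrightarrow\ e_{j+1}\le2\tau,\qquad\qquad e_j\ge\tau\ \Longrightarrow\ e_{j+1}\le e_j\exp(L\beta_j-\theta s_j).$$

If $n\ge k\ge N$ and $e_k,\dots,e_n\ge\tau$, the second implication and (b) give

$$e_{n+1}\le e_k\exp\Big(1-\frac\theta2\sum_{j=k}^ns_j\Big). \tag{2.9}$$

Since $\sum s_j=\infty$, it follows that $e_i<\tau$ for some $i\ge N$. After the index $i$, each maximal block of consecutive terms $e_j\ge\tau$ begins with a term at most $2\tau$, and by (2.9) it stays below $6\tau$. Thus $\limsup e_n\le6\tau$ for every $\tau>0$, which proves (a). $\square$
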